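\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\minnu}{\underline{\nu}}
\newcommand{\eps}{\varepsilon}

\title[Phylogenetic mixtures: comparing two sites]
{Phylogenetic mixtures:\\ A short proof by comparing two sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mossel and Roch proved that a typical mixture of large phylogenies is
identifiable, and that its trees can be recovered in polynomial time
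from polynomially many sites. We give a short proof of their theorem.
One explicit statistic, computed on a pair of sites, decides whether
the two sites evolved on the same tree. Its analysis needs two
elementary facts about binary trees and the Azuma--Hoeffding inequality.
\end{abstract}

\maketitle

\section{Introduction}

Statistical phylogenetics treats each column, or \emph{site}, of a
sequence alignment as the outcome of a Markov process on a tree. The
process is specified by a rate matrix, a binary tree whose $n$ leaves
are the observed species, and a length for each branch. Different parts
of a genome may have different histories, which leads to the following
problem.
\begin{itemize}
\item \emph{Reconstruction of a mixture.} Each of $k$ independent sites
evolves on one of $\Theta$ unknown trees, and we are not told which.
Recover all $\Theta$ topologies from the states at the leaves.
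\end{itemize}
Mossel and Roch \cite{MR12} solved this problem for typical mixtures of
large trees, with $k$ and the running time polynomial in $n$. They
deduced that such mixtures are identifiable, and that two typical trees
are almost at total variation distance one.

Here we give a simpler proof of all three statements, under the same
hypotheses. The idea is to test directly whether two sites come from the
same tree, without first learning anything about the individual trees.
The only result we use without proof is the Azuma--Hoeffding inequality.

\subsection{Related work}

A Markov model on a single tree is identifiable under mild conditions
\cite{Chang}, and its topology can be found efficiently from sequences
of polynomial length \cite{ESSW,DMR}. Mixtures can fail to be
identifiable \cite{SSH,MS}. Algebraic methods give generic
identifiability when the trees share a suitable tripartition of the
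leaves \cite{RS,KS}, a hypothesis different from the one considered here.

The closest work is \cite{MR12}, which contains the only earlier proof
of the theorem that we know. It builds on Steel and Sz\'ekely \cite{SS},
who distinguished two known trees by a sum over close pairs of leaves;
see also the companion paper \cite{MR13}. We keep the plan of
\cite{MR12}: sort the sites using concentration in the large-tree limit,
then treat each tree separately. We also keep its observation that a
pair of leaves close in one tree is typically distant in the others.

The difference is in the sorting. In \cite{MR12}, close pairs are
selected and then randomly thinned to $O(\log n)$ pairs. These are shown
to be suitably spaced, at scale $\log\log n$, in every tree. A case
analysis makes most of them independent, and estimates of four-leaf
correlations assign them to trees. This yields one statistic per tree.
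Our proof has no selection, thinning, spacing, independence or
assignment step.

Our tools are known. Clustering high-dimensional samples by pairwise
comparison is familiar from Gaussian mixtures \cite{AK}.
Lemma~\ref{lem:sums} consists of Kraft's inequality and the circular
tour of a tree (see \cite{SeSt} for the latter). Concentration for
Markov processes on trees was studied by Kontorovich \cite{Kon} and
Shriver \cite{Shr}. Lemma~\ref{lem:conc} is a bound of this kind, and
the sums $\Delta_v$ in its proof are versions of Shriver's descendant
sums. What is new is the statistic \eqref{eq:U}, whose weights allow
these tools to be applied directly.

\section{Definitions and results}

\subsection{Basic definitions}

The setting is that of \cite{MR12}. Let $X=[n]$ with $n\ge4$.

\begin{definition}[Phylogeny]
A \emph{phylogeny} $T$ is a tree with leaves labeled bijectively by $X$,
internal vertices of degree $3$, and edge weights $w_e>0$. Its
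\emph{topology} is the leaf-labeled tree without the weights. For
vertices $u,v$, let $d(u,v)$ be the total weight of the path between
them and $h(u,v)$ its number of edges.
\end{definition}

\begin{definition}[GTR model]
Let $Q$ be an $r\times r$ rate matrix with positive off-diagonal
entries, reversible with respect to a positive distribution $\pi$, and
scaled so that its second largest eigenvalue is $-1$. Root $T$ anywhere,
draw the state of the root from $\pi$, and pass it along each edge $e$
independently through the channel $\exp(w_eQ)$. By reversibility, the
law of the resulting states $(s_v)$ does not depend on the root. The
vector $s=(s_a)_{a\in X}$ of leaf states is a \emph{site}.
\end{definition}

\begin{definition}[$\Theta$-mixture]
A \emph{$\Theta$-mixture} consists of phylogenies $T_1,\dots,T_\Theta$
on $X$ and a distribution $\nu$ on $[\Theta]$. Write $d_\theta$ for the
metric of $T_\theta$ and $\D_\theta$ for the law of a site on it. The
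data are $k$ independent sites $s^1,\dots,s^k$. To generate $s^i$, draw
a hidden index $N^i$ from $\nu$ and then draw $s^i$ from $\D_{N^i}$. We
put $\K_\theta=\{i:N^i=\theta\}$.
\end{definition}

\subsection{Main results}

Throughout, $Q$, $\Theta$, $0<f\le g<\infty$ and $\minnu>0$ are fixed
and known. All constants, including those in $O(\cdot)$ and
$\Omega(\cdot)$, depend only on them.

\begin{assumption}
Every edge weight lies in $[f,g]$, and $\nu_\theta\ge\minnu$ for all
$\theta$.
\end{assumption}

Let $\M_n$ be the set of such mixtures on $n$ leaves. It is a finite
disjoint union of compact Euclidean sets, one for each tuple of
topologies.

\begin{definition}[Permutation invariance]
A Borel probability measure on $\M_n$ is \emph{permutation-invariant}
if, for any permutations $\Pi_1,\dots,\Pi_\Theta$ of $X$, it is
preserved by the map that relabels the leaves of each $T_\theta$ by
$\Pi_\theta$.
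\end{definition}

The theorems are numbered as in \cite{MR12}. The main one is
Theorem~\ref{thm:rec}.

\begin{theorem}[Tree identifiability]\label{thm:id}
There are a constant $\alpha>0$ and Borel sets $A_n\subseteq\M_n$ with
the following properties.
\begin{enumerate}
\item Every permutation-invariant measure $\lambda$ on $\M_n$ satisfies
$\lambda[A_n]=1-O(n^{-\alpha})$.
\item If two mixtures in $\bigcup_nA_n$ have the same site distribution
$\sum_\theta\nu_\theta\D_\theta$, then they have the same topologies, up
to the order of the components.
\end{enumerate}
\end{theorem}

\begin{theorem}[Tree distance]\label{thm:tv}
For every mixture in $A_n$ and all $\theta\ne\theta'$,
\[
\|\D_\theta-\D_{\theta'}\|_{\mathrm{TV}}\ge1-\exp(-\Omega(n^\alpha)).
\]
\end{theorem}

\begin{theorem}[Tree reconstruction]\label{thm:rec}
There is a deterministic polynomial-time algorithm which, given
$k=\lceil n^{18g+5}\rceil$ sites from any mixture in $A_n$, returns its
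$\Theta$ topologies with probability at least
$1-\exp(-\Omega(n^\alpha))$.
\end{theorem}

\begin{remark}
In \cite{MR12} the error terms are stated as $o(1)$, the algorithm is
randomized, and the exponent in $k$ is not specified. We count
arithmetic operations at unit cost. All our tolerances are inverse
polynomial, so $O(\log n)$ bits of precision suffice.
\end{remark}

\subsection{Proof overview}

As in \cite{MP,MR12}, fix a real vector $z$ with $Qz=-z$ and
$\sum_x\pi_xz_x^2=1$, and encode a site $s$ by $\sigma_a=z_{s_a}$. Let
$B=\max_x|z_x|$. Rooting $T_\theta$ at $a$, we find that the mean of
$\sigma_a\sigma_b$ under $\D_\theta$ is
\[
q_\theta(a,b)=\sum_x\pi_xz_x\bigl(e^{d_\theta(a,b)Q}z\bigr)_x
=e^{-d_\theta(a,b)}.
\]
Its mean under the mixture is
$q(a,b)=\sum_\theta\nu_\theta q_\theta(a,b)$, which can be estimated
without sorting the sites.

Let $\delta$ be the minimum of the entries of $e^{tQ}$ over
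$t\in[f,g]$. It is positive by compactness. Fix an integer $p\ge1$ with
\begin{equation}\label{eq:p}
\max\{e^{-f},\,1-\delta\}\le2^{-1/p}.
\end{equation}
The \emph{clustering statistic} of two sites $s,s'$ is
\begin{equation}\label{eq:U}
\U(s,s')=\frac1n\sum_{a\ne b}q(a,b)^p\,
\sigma_a\sigma_b\,\sigma'_a\sigma'_b,
\end{equation}
where, as always below, the sum is over ordered pairs of leaves. If
$s\sim\D_\theta$ and $s'\sim\D_{\theta'}$ are independent, its mean is
exactly
\begin{equation}\label{eq:m}
m_{\theta\theta'}=\frac1n\sum_{a\ne b}
q(a,b)^p\,q_\theta(a,b)\,q_{\theta'}(a,b).
\end{equation}

This mean is at least a constant if $\theta=\theta'$, and is typically
close to zero otherwise (Lemma~\ref{lem:sep}). The power $p$ makes the
total weight at each leaf bounded. Hence one leaf affects $\U$ by
$O(1/n)$, and $\U$ is concentrated (Lemma~\ref{lem:conc}). Comparing
$\U$ with a threshold therefore sorts the sites
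(Section~\ref{sec:data}), and what remains is the classical problem for
one tree (Section~\ref{sec:tree}).

\section{Main lemmas}

Set
\[
C=9g+2,\qquad k=\lceil n^{2C+1}\rceil,\qquad
\eps_n=(2/n)^{1/p},\qquad
\gamma=\tfrac15\,\minnu^{\,p}e^{-4g(p+2)}.
\]

\subsection{Large-sample asymptotics}

We use the Azuma--Hoeffding inequality in the following form (see
\cite{McD}). If $Y_0,\dots,Y_\ell$ is a martingale with
$|Y_j-Y_{j-1}|\le c_j$ for constants $c_j$, then for all $t>0$,
\begin{equation}\label{eq:azuma}
\P\bigl[|Y_\ell-Y_0|\ge t\bigr]
\le2\exp\Bigl(-\frac{t^2}{2\sum_jc_j^2}\Bigr).
\end{equation}
Let $\hat q(a,b)$ and $\hat q_\theta(a,b)$ be the averages of
$\sigma^i_a\sigma^i_b$ over $i\in[k]$ and over $i\in\K_\theta$,
respectively.

\begin{lemma}[Empirical correlations]\label{lem:emp}
Except with probability $e^{-\Omega(n)}$, for all $\theta$ and $a\ne b$,
\[
|\K_\theta|\ge\minnu k/2,\qquad
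|\hat q(a,b)-q(a,b)|\le n^{-C},\qquad
|\hat q_\theta(a,b)-q_\theta(a,b)|\le n^{-C}.
\]
\end{lemma}

\begin{proof}
The first two bounds concern averages of $k$ independent bounded
variables. For the third, condition on values of $N^1,\dots,N^k$ that
satisfy the first; then $\hat q_\theta(a,b)$ is an average of
$\Omega(k)$ such variables. By \eqref{eq:azuma}, each of these $O(n^2)$
bounds fails with probability at most
$2\exp(-\Omega(kn^{-2C}))=e^{-\Omega(n)}$.
\end{proof}

\subsection{Combinatorial properties}

\begin{lemma}[Sums over leaves]\label{lem:sums}
Let $T$ be a phylogeny with weights at most $g$.
\begin{enumerate}
\item For every vertex $v$, we have $\sum_{a\in X}2^{-h(v,a)}\le2$ and
$\frac1n\sum_{a\in X}2^{-h(v,a)/p}\le\eps_n$.
\item For every $t>0$, we have
$\frac1n\sum_{a\ne b}e^{-td(a,b)}\ge e^{-4gt}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Send mass $1/2$ along each edge leaving $v$, and split it equally at
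every internal vertex it reaches. A leaf $a\ne v$ receives
$2^{-h(v,a)}$. So the first sum is $3/2$ if $v$ is internal and $1+1/2$
if $v$ is a leaf. The second bound follows from the concavity of
$x\mapsto x^{1/p}$.

(2) Draw $T$ in the plane and walk once around it. The walk visits the
leaves in a cyclic order and traverses each of the $2n-3$ edges twice.
Thus the $n$ pairs of consecutive leaves have average distance at most
$4g$. Keep only these pairs and use the convexity of $x\mapsto e^{-tx}$.
\end{proof}

By \eqref{eq:p} we have $q_\theta(a,b)\le2^{-h(a,b)/p}$, with $h$
measured in $T_\theta$. Part (1) therefore gives, for every leaf $a$,
\begin{equation}\label{eq:rows}
\sum_bq_\theta(a,b)^p\le2,\qquad \frac1n\sum_bq_\theta(a,b)\le\eps_n.
\end{equation}
Also, since an average is at most its largest term,
\begin{equation}\label{eq:max}
q(a,b)^p\le\sum_{\eta\in[\Theta]}q_\eta(a,b)^p.
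\end{equation}

\subsection{Large-tree concentration}

\begin{lemma}[Separation]\label{lem:sep}
Every mixture in $\M_n$ has $m_{\theta\theta}\ge5\gamma$ for all
$\theta$. If $\lambda$ is permutation-invariant and $\theta\ne\theta'$,
then $\E_\lambda[m_{\theta\theta'}]\le2\Theta\eps_n$.
\end{lemma}

\begin{proof}
For the first claim, use $q\ge\minnu q_\theta$ in \eqref{eq:m} and apply
Lemma~\ref{lem:sums}(2) with $t=p+2$. For the second, \eqref{eq:max}
gives
\[
m_{\theta\theta'}\le\sum_{\eta\in[\Theta]}\frac1n\sum_{a\ne b}
q_\eta(a,b)^p\,q_\theta(a,b)\,q_{\theta'}(a,b).
\]
Fix $\eta$. At least one of $\theta,\theta'$ differs from it, say
$\theta$. Drop the factor $q_{\theta'}\le1$, and relabel $T_\theta$
alone by an independent uniform permutation. This preserves $\lambda$
and does not affect $q_\eta$. Averaging over the permutation replaces
$q_\theta(a,b)$ by the mean off-diagonal entry of $q_\theta$. The
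diagonal entries are the largest, so this is at most the mean of all
entries, which is at most $\eps_n$ by \eqref{eq:rows}. By the first
bound in \eqref{eq:rows}, the term indexed by $\eta$ has expectation at
most $2\eps_n$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
There is a constant $c>0$ such that the following holds for every
mixture in $\M_n$ and all $\theta,\theta'$, equal or not. If
$s\sim\D_\theta$ and $s'\sim\D_{\theta'}$ are independent, then for all
$t>0$,
\[
\P\bigl[|\U(s,s')-m_{\theta\theta'}|\ge t\bigr]\le2\exp(-ct^2n^{1/p}).
\]
\end{lemma}

\begin{proof}
Generate $s$ and $s'$ on disjoint copies of $T_\theta$ and
$T_{\theta'}$, rooted at internal vertices. By \eqref{eq:rows} and
\eqref{eq:max} we have $\sum_bq(a,b)^p\le2\Theta$. So changing one of
the $2n$ leaf states changes $\U$ by at most $L/n$, where
$L=8\Theta B^4$.

Reveal the states of all vertices of this forest in a fixed order,
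parents before children, and consider the Doob martingale of $\U$. To
bound its increment at $v$, fix the states revealed earlier and couple
the continuations from two different states at $v$. Outside the subtree
below $v$, the conditional law does not depend on the state at $v$, and
we use the same states in both copies. Along an edge of the subtree, we
use the same transition in both copies if they agree at its upper end,
and independent transitions otherwise. Independent transitions agree
with probability at least $\delta$. Hence the copies differ at a leaf
$a$ of the subtree with probability at most
$(1-\delta)^{h(v,a)}\le2^{-h(v,a)/p}$. The increment at $v$ is therefore
at most $L\Delta_v$ in absolute value, where
\[
\Delta_v=\frac1n\sum_{a\text{ a leaf at or below }v}2^{-h(v,a)/p}.
\]
Lemma~\ref{lem:sums}(1) gives $\Delta_v\le\eps_n$. Each of the $2n$
leaves has at most one ancestor at each distance $j\ge0$, so
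\[
\sum_v\Delta_v^2\le\eps_n\sum_v\Delta_v
\le2\eps_n\sum_{j\ge0}2^{-j/p}=O(n^{-1/p}).
\]
Now apply \eqref{eq:azuma}.
\end{proof}

\section{Constructing the clustering statistic from data}\label{sec:data}

Let $n_0$ be a sufficiently large constant. Put $A_n=\varnothing$ for
$n<n_0$, and otherwise
\[
A_n=\{\text{mixtures in }\M_n:\ m_{\theta\theta'}\le\gamma
\text{ for all }\theta\ne\theta'\}.
\]
This set is closed, and hence Borel.

\subsection{Clustering algorithm}

\begin{enumerate}
\item (\emph{Comparing sites}) For all $i\ne j$ in $[k]$, compute
\[
\hat\U_{ij}=\frac1n\sum_{a\ne b}\hat q(a,b)^p\,
\sigma^i_a\sigma^i_b\,\sigma^j_a\sigma^j_b.
\]
\item (\emph{Forming clusters}) Join $i$ and $j$ if
$\hat\U_{ij}>3\gamma$, and return the connected components.
\end{enumerate}

\subsection{Analysis of the clustering algorithm}

\begin{lemma}[Exact clustering]\label{lem:cluster}
For every mixture in $A_n$, the clusters are $\K_1,\dots,\K_\Theta$,
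except with probability $\exp(-\Omega(n^{1/p}))$.
\end{lemma}

\begin{proof}
The map $x\mapsto x^p$ is Lipschitz on $[-B^2,B^2]$, which contains all
values of $q$ and $\hat q$. So on the event of Lemma~\ref{lem:emp},
\[
|\hat\U_{ij}-\U(s^i,s^j)|=O(n^{1-C})=O(1/n)\qquad\text{for all }i\ne j.
\]
This bound is pointwise, so it does not matter that $\hat q$ depends on
$s^i$ and $s^j$. Next apply Lemma~\ref{lem:conc} to every pair of sites,
conditionally on $N^1,\dots,N^k$. By a union bound, except with
probability $e^{-\Omega(n)}+k^2\exp(-ct^2n^{1/p})$, the conclusions of
Lemma~\ref{lem:emp} hold and
\begin{equation}\label{eq:close}
|\hat\U_{ij}-m_{N^iN^j}|\le t+O(1/n)\qquad\text{for all }i\ne j.
\end{equation}
Take $t=\gamma$, so that the right side is less than $2\gamma$ for large
$n$. If $N^i=N^j$, then $m_{N^iN^j}\ge5\gamma$ by Lemma~\ref{lem:sep}.
Otherwise $m_{N^iN^j}\le\gamma$ by the definition of $A_n$. Thus $i$ and
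$j$ are joined exactly when $N^i=N^j$.
\end{proof}

\section{Tree reconstruction}\label{sec:tree}

The last step involves no mixture and is known \cite{ESSW,DMR}; the
proof in \cite{MR12} quotes it from \cite{DMR}. We include an argument
only to be self-contained. It combines the sibling test of recursive
grouping \cite{CTAW} with the principle of \cite{ESSW} that only short
distances should be used.

\begin{lemma}[One tree]\label{lem:tree}
Let $n$ be large and let $T$ be a phylogeny with weights in $[f,g]$. Its
topology can be computed in deterministic polynomial time from any
symmetric array $\tilde q$ with
$|\tilde q(a,b)-e^{-d(a,b)}|\le n^{-C}$ for all $a\ne b$.
\end{lemma}

\begin{proof}
Put $D=g(1+\log_2n)$, $\tau=f/5$ and $\hat d=-\ln\tilde q$, with
$\hat d=\infty$ where $\tilde q\le0$. Since $e^{6D}=O(n^{9g})$, we have
$n^{-C}=o(e^{-6D})$. Hence, for large $n$,
\[
|\hat d(a,b)-d(a,b)|<\tau\qquad
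\text{whenever }\min\{d(a,b),\hat d(a,b)\}\le6D.
\]

A \emph{clade} is a component left by deleting one edge of $T$, rooted
at the end of that edge. We maintain disjoint clades of known rooted
topology that cover $X$, starting with the single leaves. A clade with
$\ell$ leaves has a \emph{representative} leaf at most $\log_2\ell$
edges from its root. Suppose that at least four clades remain. Pruning
each to its root leaves a binary tree $T'$ whose leaves are these roots.
Say that two representatives $a,b$ \emph{pass} if $\hat d(a,b)\le3D$ and
any two of the numbers
\[
\hat d(a,x)-\hat d(b,x)
\]
differ by less than $f$. Here $x$ ranges over the other representatives
with $\hat d(a,x),\hat d(b,x)\le6D$. We claim that $a,b$ pass if and
only if their roots have a common neighbor in $T'$.

If the roots have a common neighbor, then $d(a,b)\le2D$ and
$d(a,x)-d(b,x)$ does not depend on $x$. The estimates differ by less
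than $4\tau<f$, so $a,b$ pass.

Suppose that they have none, and that $\hat d(a,b)\le3D$. The path
between the roots contains two distinct internal vertices $u_1,u_2$ of
$T'$. Leave the path at $u_i$ and always take the branch with fewer
leaves. This reaches a leaf of $T'$ in at most $1+\log_2n$ steps, so the
corresponding representative $x_i$ has $d(u_i,x_i)\le2D$. Thus
$\hat d(a,x_i)$ and $\hat d(b,x_i)$ are at most $5D+2\tau\le6D$. The two
numbers $d(a,x_i)-d(b,x_i)$ differ by $2d(u_1,u_2)\ge2f$. Their
estimates differ by more than $2f-4\tau>f$, so $a,b$ do not pass.

Some two leaves of $T'$ have a common neighbor, so a passing pair
exists. Join its two clades under a new root and keep the representative
of the smaller one. Its depth grows by one while the size of its clade
at least doubles, so the invariant is preserved. When three clades
remain, join them at a single vertex.
\end{proof}

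\section{Proof of main theorems}

Take $\alpha=1/p$.

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Run the clustering algorithm, average $\sigma^i_a\sigma^i_b$ over each
cluster, and apply the procedure of Lemma~\ref{lem:tree} to each
resulting array, halting if no pair passes. This takes polynomial time.
By Lemmas~\ref{lem:emp} and~\ref{lem:cluster}, except with probability
$\exp(-\Omega(n^\alpha))$, the arrays are the $\hat q_\theta$ and are
accurate to within $n^{-C}$. In that case every topology is recovered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
For $n\ge n_0$, Markov's inequality and Lemma~\ref{lem:sep} give
\[
\lambda[\M_n\setminus A_n]\le\binom{\Theta}{2}\frac{2\Theta\eps_n}{\gamma}
=O(n^{-\alpha}).
\]
For (2), take $n_0$ so large that the algorithm succeeds with
probability greater than $1/2$ on every $A_n$. Two mixtures with the
same site distribution have the same $n$ and give the same law to the
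output, viewed as a multiset of topologies. At most one output has
probability greater than $1/2$, so their topologies coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $\beta=2\exp(-4c\gamma^2n^\alpha)$. By Lemmas~\ref{lem:sep}
and~\ref{lem:conc}, the event $\{\U(s,s')>3\gamma\}$ has probability at
least $1-\beta$ under $\D_\theta\otimes\D_\theta$ and at most $\beta$
under $\D_{\theta'}\otimes\D_\theta$. Hence there is a fixed $s'$ for
which the probabilities of $\{s:\U(s,s')>3\gamma\}$ under $\D_\theta$
and $\D_{\theta'}$ differ by at least $1-2\beta$.
\end{proof}

\section{Concluding remarks}

The same statistic also handles some mixtures of similar trees, a
direction raised in \cite{MR12}. Put $\xi=n^{-1/(3p)}$. In place of
membership in $A_n$, assume only that for all $\theta\ne\theta'$,
\[
(m_{\theta\theta}-m_{\theta'\theta})
+(m_{\theta'\theta'}-m_{\theta\theta'})
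=\frac1n\sum_{a\ne b}q(a,b)^p
\bigl(q_\theta(a,b)-q_{\theta'}(a,b)\bigr)^2\ge8\xi.
\]
The bound \eqref{eq:close} is valid for every mixture in $\M_n$. With
$t=\xi/2$, it shows that $|\hat\U_{ij}-m_{N^iN^j}|<\xi$ for all
$i\ne j$, except with probability $\exp(-\Omega(n^{1/(3p)}))$.

Now join $i$ and $j$ if $|\hat\U_{il}-\hat\U_{jl}|<2\xi$ for every
$l\ne i,j$. Two sites from the same tree are then joined. If
$i\in\K_\theta$ and $j\in\K_{\theta'}$ with $\theta\ne\theta'$, one of
the two differences on the left above is at least $4\xi$. A third site
$l$ from $\K_\theta$ or $\K_{\theta'}$, respectively, then violates the
test. So the sites are again sorted exactly, and Lemma~\ref{lem:tree}
recovers the topologies.

\end{document}
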